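# Three Phases, but Not Two, Give a Length-Independent Exponent for Locally Private Frequent Itemset Mining at Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract** Protocols for frequent itemset mining (FIM) under local differential privacy (LDP) work in phases, and each phase chooses its candidates from earlier reports. We ask how many phases are needed to find the top $k$ itemsets of length at most $r$, to additive accuracy $\alpha$, from independent and identically distributed transactions. For fixed $r$ and $\alpha$, we prove that three phases suffice with $k^{O(\log(2/\alpha))}$ users, in addition to those needed to estimate pair frequencies. The exponent does not depend on $r$, although the constant factor does and is very large. We also prove that every two-phase protocol needs $k^{r^{\Omega(1)}}$ users for each large fixed $r$, already at $\alpha=1/10$ on $2k$ items, even if transaction lengths are released. For unrestricted lengths and fixed accuracy, we show that $\log_2\log_2\log_2 k+O(1)$ phases suffice with polynomially many users. These statements take the privacy budget as fixed and concern the number of users, not the aggregator's running time.

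**Keywords** local differential privacy, frequent itemset mining, frequency oracle, round complexity

## 1 Introduction

In frequent itemset mining (FIM), every user holds a set of items, and an aggregator wants the $k$ combinations of items that occur most often. Under local differential privacy (LDP), the aggregator sees only randomized reports. A frequency oracle estimates the frequencies of a given list of itemsets from such reports. The full list is far too long, so the aggregator collects reports in phases and uses the earlier phases to choose candidates.

Zhao *et al.* [1] give a Hadamard-based frequency oracle, IHFO, and use it in two protocols, UISM and O-UISM. Both have two phases. Like SVSM [2], they guess the candidates from singleton frequencies. A better oracle improves the estimates of these candidates, but it cannot recover an itemset that was never a candidate.

*Motivation and Challenges.* We ask whether a small, fixed number of phases can give a guarantee for every distribution of transactions. Level-wise search spends $r$ phases on itemsets of length $r$, and doubling the length spends about $\log_2 r$. Compressing either method into a fixed number of phases makes the exponent of $k$ grow with $r$. The obstacle is that the frequency of a long itemset is not determined by the frequencies of its short subsets.

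*Contribution.* At fixed accuracy, we determine exactly how many phases remove $r$ from the exponent: three. Our protocol calls only a Hadamard frequency oracle, and it does not release transaction lengths. Table 1 gives an overview.

Table 1. Overview of FIM Solutions

| Method | Phases | Users |
|---|---|---|
| UISM, O-UISM [1] | 2 | No worst-case identification guarantee |
| Level-wise search [6] / length doubling | $r$ / $\lceil\log_2 r\rceil+1$ | $k^{O(1)}$ |
| Polynomial approximation [10, 11] | 1 | $k^{O(\sqrt r)}$ |
| Theorem 1 | 3 | $C(r)\,k^{O(1)}$ |
| Theorem 2 (any $r\ge2$) | $\lceil\log_2\log_2 r\rceil+2$ | $k^{O(1)}$ |
| Theorem 3 (all protocols, large fixed $r$) | 2 | At least $k^{\Omega(r^{1/44})}$ |

Note: The table takes accuracy $1/10$, privacy budget $1$, $2k$ items and large $k$. Constants in exponents are absolute.

Our results are as follows.

• For fixed $r$ and $\alpha$, three phases solve top-$k$ FIM with an exponent $O(\log(2/\alpha))$ that is independent of $r$ (Theorem 1). The constant factor is a tower of exponentials in $r$, so this is an information-theoretic result and not a practical algorithm.

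• At $\alpha=1/10$, no two-phase protocol has an exponent independent of $r$ (Theorem 3). This holds for arbitrary randomizers, and also under the Item-Level LDP of [1].

• With no restriction on length, $\log_2\log_2\log_2 k+O(1)$ phases and polynomially many users suffice at fixed accuracy, with absolute constants (Theorem 2).

*Roadmap.* Section 2 reviews earlier work and fixes the model. Section 3 describes the protocols, and Section 4 analyzes them. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Related Work and Preliminary

### 2.1 Related Work

LDPMiner [3], PrivSet [4], IHFO [1] and sparse vector aggregation [5] estimate item frequencies from set-valued data. SVSM [2] and UISM [1] add heuristic candidate generation for itemsets. Without privacy, Apriori [6] generates candidates level by level, and Geerts *et al.* [7] bound their number in order to save database scans.

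Kasiviswanathan *et al.* [8] relate LDP to statistical queries and show that interaction can help. Joseph *et al.* [9] compare different forms of interaction. Polynomial approximation [10] estimates all $r$-way marginals of $d$ attributes in one phase, and Edmonds *et al.* [11] prove that this task requires $(d/r)^{\Omega(\sqrt r)}$ users in one phase. Diakonikolas *et al.* [12] beat polynomial approximation for agnostic learning of disjunctions with statistical queries. We know of no earlier FIM protocol with a worst-case guarantee in which both the number of phases and the exponent are independent of $r$.

Several ideas in our proofs have earlier sources. Lemma 3 is inspired by the decomposition of graphs into parts of low threshold rank [13], and by the link between hypercontractivity and small-set expansion [14]. The choice of a subset in Theorem 2 resembles the link argument used for sunflowers [15]. Section 5 uses random placement as in the pattern matrix method [16], moment matching by duality as in [17], and the near-orthogonality argument for statistical queries [18].

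### 2.2 Definition

#### 2.2.1 Problem Definition

The domain $I$ has $d$ items. The transactions of $n$ users are drawn independently from an unknown distribution $P$ on subsets of $I$. Their lengths are at most a public number $\ell$, and $\ell=d$ is allowed.

Put $X_v(T)=\mathbf 1[v\in T]$. An itemset is a nonempty $y\subseteq I$, and its frequency is $f_P(y)=\mathbb E_P\prod_{v\in y}X_v$. It is *admissible* if $|y|\le r$. We assume that there are at least $k$ admissible itemsets, and write $f_{(k)}$ for the $k$-th largest of their frequencies. We use the accuracy criterion of Bhaskar *et al.* [19].

**Definition 1** (Top-$k$ FIM). *A list of $k$ admissible itemsets with estimated frequencies is $\alpha$-accurate if*

1. *it contains every admissible itemset of frequency greater than $f_{(k)}+\alpha$;*
2. *it contains no itemset of frequency less than $f_{(k)}-\alpha$;*
3. *every estimate has error at most $\alpha$.*

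#### 2.2.2 Local Differential Privacy

In each *phase*, users simultaneously send messages from a countable set. A message may depend on the user's transaction and private coins, on public coins, and on all messages of earlier phases.

**Definition 2** ($\varepsilon$-LDP). *Fix a user, the public coins and the messages of the other users. Let $\Psi(o\mid T)$ be the probability that this user, holding $T$, sends the sequence of messages $o$. The protocol is $\varepsilon$-LDP if always $\Psi(o\mid T)\le e^\varepsilon\Psi(o\mid T')$.*

For $S\subseteq I$ we write
$$\operatorname{ac}(S)=\Big\{\sum_{v\in S}a_vX_v:\ \sum_{v}|a_v|\le1\Big\}.$$
The *weight* of a linear combination is the sum of the absolute values of its coefficients.

### 2.3 Competitors

*UISM and O-UISM* [1]. The first phase estimates singletons. The second estimates the $2k$ itemsets with the largest products of normalized singleton frequencies. Under Item-Level LDP, a user also publishes the number of encoded items, which may include one dummy.

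*Length Doubling.* A frequent itemset of length at most $2h$ is a union of two frequent itemsets of length at most $h$. This standard observation doubles the length in each phase, using $O(k^2)$ candidates.

## 3 Method for FIM

Each phase of our protocols uses a fresh group of users. After the last phase, the aggregator outputs the $k$ candidates with the largest estimates.

### 3.1 The Frequency Oracle

We use IHFO [1], with the user's own length replaced by a public bound. Let $\mathcal C$ be a family of itemsets, of which each transaction contains at most $L$. Assign to each $y\in\mathcal C$ its own column of a Hadamard matrix $H$, and put $\kappa=(e^\varepsilon-1)/(e^\varepsilon+1)$.

*Encoding.* The user picks a uniform row $a$ and computes $b=\sum_{y\in\mathcal C,\,y\subseteq T}H[a,y]$.

*Perturbation.* The user sends $a$ and a random sign $z$ with mean $\kappa b/L$.

*Decoding.* The estimate of $f_P(y)$ is the average of $LzH[a,y]/\kappa$ over the group.

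### 3.2 The Three-Phase Protocol

For a set $U$ of items, we will consider a weighted fraction $p_U(T)$ of the items of $U$ that lie in $T$. The first phase finds polynomially many small sets whose items linearly approximate all the functions $p_U$. The second phase uses these sets to learn high moments of the $p_U$. These moments leave only polynomially many itemsets that could beat the top $k$ by a margin, and the third phase estimates them.

The parameters depend only on $r$ and $\alpha\in(0,1)$. Put
$$\Lambda=\ln(16/\alpha),\quad t=2\lceil4(\Lambda+1)\rceil,\quad s=rt,\quad J=\lceil\log_2(4s)\rceil,\quad \gamma=3^{-r}\alpha/16.$$
For $\delta>0$, let $N=\lceil(8sJ/\delta)^2\rceil$ and $R_\delta(x)=\big((1-(1-x)^N)/x\big)^J$. This is a polynomial, and its weight $B(\delta)$ is at least $R_\delta(1)=1$. On $[0,1]$,
$$\sqrt x\,|1-x^JR_\delta(x)|\le J\sqrt x(1-x)^N\le \delta/(8s).\tag{1}$$
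For $i=1,\dots,s$ in turn, define
$$\delta_i=\frac{\gamma}{8sB_1\cdots B_{i-1}},\qquad B_i=B(\delta_i).$$
Choose $\tau>0$ such that $2\tau(1+B_i)^2\le\delta_i^2$ for all $i$, and $2\tau B_1\cdots B_s\le\gamma/2$. Let $k_0=k_0(r,\alpha)$ be sufficiently large.

**Definition 3** (Cover). *Let $V$ be a set of at most $k$ items and $Q$ a distribution of transactions. A cover of $(V,Q)$ is a family $\mathcal S$ of at most $k^4$ subsets of $V$, each of size at most $k^{1/s}$, together with a set $S_U\in\mathcal S$ and a distribution $\mu_U$ on $U$ for every nonempty $U\subseteq V$. With $p_U=\sum_v\mu_U(v)X_v$, we require:*

(a) *$\mu_U(v)\le2k^{1/s}/|U|$ for all $v$;*

(b) *for every $i\le s$, the $L^2(Q)$ distance from $p_U$ to $B_i\operatorname{ac}(S_U)$ is at most $\delta_i$.*

Call $U\subseteq V$ *large* if $|U|^r\ge k^3$. For large $U$, let $j(U)$ be the least integer $j$ with $|U|^j\ge k^3$. Then
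$$j(U)\le r,\qquad k^3\le|U|^{j(U)}\le k^4.\tag{2}$$
Call a distribution *consistent* if its frequencies are within $\tau$ of all estimates from the first two phases.

**Algorithm 1.** Three-Phase Itemset Mining

*Phase 1: Pairs.* Estimate all itemsets of length at most $2$ to within $\tau$. Let $V$ consist of the $\min(k,d)$ items with the largest estimates. Choose a distribution $Q_1$ whose frequencies are within $\tau$ of the estimates, and choose a cover of $(V,Q_1)$.

*Phase 2: Moments.* Estimate to within $\tau$ all itemsets $x\cup x'$, where $x$ consists of at most $t$ items of $V$, and $x'$ consists of at most $s$ items from a union of $t$ members of $\mathcal S$. Choose a consistent distribution $Q$. Let
$$\theta=\max_{U\text{ large}}\mathbb E_Q\,p_U^{\,j(U)},$$
and let $U^*$ attain the maximum.

*Phase 3: Candidates.* Estimate to within $\alpha/4$ the family $\mathcal C$ consisting of

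- the singletons of $V$;
- the family $\mathcal C_1$ of itemsets $y\subseteq U^*$ with $|y|\le j(U^*)$;
- the family $\mathcal C_2$ of admissible $y\subseteq V$ such that $f_{P'}(y)\ge\theta+\alpha/4$ for some consistent $P'$.

If $k<k_0$ or $V$ is not large, skip the cover and Phase 2, and let $\mathcal C$ consist of all admissible subsets of $V$. If $Q_1$ or $Q$ does not exist, some estimate has failed, and the output is arbitrary.

### 3.3 The Squaring Protocol: A Version for All Lengths

Let $r'=\min\{r,\lceil\log_2(k+1)\rceil\}$. The protocol maintains a growing candidate family $\mathcal C$ with estimates, and a length $h$. Let $\mathcal F$ denote the $\min(k,|\mathcal C|)$ candidates with the largest estimates. The protocol stops as soon as $h=r'$.

Step 1: *Start.* One phase estimates all singletons, giving $h=1$. Another estimates all pairs of items in $\mathcal F$, giving $h=2$. These itemsets form $\mathcal C$.

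Step 2: *Build Containers.* For $z\subseteq I$, let $g(z)$ count the members of $\mathcal F$ of length $h$ that contain $z$. For each $z\in\mathcal F\cup\{\emptyset\}$ with $g(z)\ge1$, form the container
$$N(z)=\{v\in I:\ g(z\cup\{v\})\ge(2k)^{-1/h}g(z)\}.$$

Step 3: *Square the Length.* Put $h'=\min(h^2,r')$. In one phase, estimate all subsets of containers of length $O(\sqrt{h'\log(2/\alpha)})$. By polynomial approximation, derive estimates for all subsets of containers of length at most $h'$, and add these subsets to $\mathcal C$. Set $h=h'$ and return to Step 2.

## 4 Analysis

### 4.1 Privacy Guarantee

**Lemma 1.** *The oracle is $\varepsilon$-LDP. For $\varepsilon\le1$, a group of $O(L^2\log(2|\mathcal C|/\beta)/(\varepsilon\tau)^2)$ users estimates all frequencies in $\mathcal C$ to within $\tau$, with probability at least $1-\beta$.*

*Proof.* The row is independent of the transaction. Each sign has probability between $(1-\kappa)/2$ and $(1+\kappa)/2$, and the ratio of these bounds is $e^\varepsilon$. By orthogonality of the columns, $LzH[a,y]/\kappa$ has mean $f_P(y)$. Its absolute value is $L/\kappa$, so Hoeffding's inequality and a union bound finish the proof. □

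Each user answers one oracle call, so both protocols are $\varepsilon$-LDP.

### 4.2 Accuracy Analysis

From now on we assume that all oracle calls meet their accuracy. In particular, $P$ is consistent.

A family $\mathcal C$ of admissible itemsets *dominates* $y$ if at least $k$ of its members have frequency at least $f_P(y)-\alpha/2$. It is *sufficient* if it dominates every admissible itemset outside it.

**Lemma 2.** *If $\mathcal C$ is sufficient and is estimated to within $\alpha/4$, its $k$ members with the largest estimates form an $\alpha$-accurate list.*

*Proof.* Let $x$ be listed and let $y$ be admissible but not listed. If $y\in\mathcal C$, then $f_P(y)\le f_P(x)+\alpha/2$. Otherwise, $k$ candidates have estimates at least $f_P(y)-3\alpha/4$, so $f_P(y)\le f_P(x)+\alpha$.

Some listed $x$ has $f_P(x)\le f_{(k)}$, which gives condition 1. If a listed $x$ has $f_P(x)<f_{(k)}$, then some unlisted $y$ has $f_P(y)\ge f_{(k)}$, which gives condition 2. Condition 3 is immediate. □

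**Lemma 3.** *For $k\ge k_0$, every pair $(V,Q)$ with $|V|\le k$ has a cover.*

*Proof.* Say that $S$ *serves* $U$ if (a) and (b) hold with $S_U=S$ for some $\mu_U$. Let $\mathcal U$ be any nonempty family of nonempty subsets of $V$. We find one set of size at most $k^{1/s}$ that serves at least a $1/(2k^2)$ fraction of $\mathcal U$. Repeating this on the unserved sets proves the lemma, because $2^k(1-1/(2k^2))^{2k^3}<1$ and $2k^3\le k^4$. All $o(1)$ terms below tend to zero as $k\to\infty$, uniformly in $V$, $Q$ and $\mathcal U$.

*Reweighting.* Let $\pi$ be uniform on $\mathcal U$. For $g:V\to[0,\infty)$, let $\bar g(U)$ be the average of $g$ on $U$, and put $\Phi(g)=\mathbb E_\pi\bar g(U)^{2s}$. Choose $g$ to maximize $\Phi$ subject to $\sum_vg(v)^s=1$. Then $g\le1$, and comparison with a constant function gives $\Phi(g)\ge k^{-2}$. Define the distributions
$$\pi'(U)=\frac{\pi(U)\bar g(U)^{2s}}{\Phi(g)},\qquad \mu_U(v)=\frac{g(v)\mathbf 1[v\in U]}{|U|\bar g(U)},\qquad\sigma(v)=g(v)^s.$$
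We ignore sets with $\pi'(U)=0$ and items with $\sigma(v)=0$.

We have $\pi'\le k^2\pi$. The sets with $\bar g(U)<k^{-1/s}/2$ have $\pi'$-mass at most $2^{-2s}\le1/4$, and all other sets satisfy (a).

*Hypercontractivity.* Put $(D\varphi)(U)=\mathbb E_{\mu_U}\varphi$. By maximality and homogeneity,
$$\mathbb E_{\pi'}(D|\varphi|)^{2s}=\frac{\Phi(g|\varphi|)}{\Phi(g)}\le\big(\mathbb E_\sigma|\varphi|^s\big)^2.\tag{3}$$
Take $\varphi=1+x\psi$ and let $x\to0$ from both sides. The first-order terms give $\mathbb E_{\pi'}D\psi=\mathbb E_\sigma\psi$. Thus, if $U\sim\pi'$ and $v\sim\mu_U$, then $v\sim\sigma$.

The adjoint $D^*$ is therefore conditional expectation given $v$, and it is a contraction in every $L^q$. The operator $K=D^*D$ is a Markov kernel with stationary distribution $\sigma$. It is self-adjoint on $L^2(\sigma)$, with spectrum in $[0,1]$.

For $q\ge s$, Jensen's inequality gives $|D\varphi|^{q/s}\le D(|\varphi|^{q/s})$. Hence (3) yields $\|D\varphi\|_{2q}\le\|\varphi\|_q$. Iterating,
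$$\|K^J\varphi\|_{L^{2^Js}(\sigma)}\le\|\varphi\|_{L^s(\sigma)}.\tag{4}$$

*Sampling.* Let $m=\lfloor k^{1/s}\rfloor$ and $\omega=1/(2^Js)$. Put $\rho_v(u)=K^J(v,u)/\sigma(u)$ and $A_v=\{u:\rho_v(u)>\sqrt m\}$. Then $\sigma(A_v)\le m^{-1/2}$. Applying (4) to the indicator of $A_v$ gives $\sigma(v)^\omega K^J(v,A_v)\le m^{-1/(2s)}$. Therefore
$$\mathbb E_{v\sim\sigma}K^J(v,A_v)\le m^{-1/(2s)}\sum_v\sigma(v)^{1-\omega}\le m^{-1/(2s)}k^\omega=o(1),$$
because $\omega\le1/(4s^2)$.

Draw $u_1,\dots,u_m$ independently from $\sigma$, and let $S$ be the set of these items. Define
$$Y_v=\sum_uK^J(v,u)X_u,\qquad \hat Y_v=\frac1m\sum_{i=1}^m\rho_v(u_i)\mathbf 1[u_i\notin A_v]X_{u_i}.$$
At every transaction, $\hat Y_v$ estimates $Y_v$ with bias at most $K^J(v,A_v)$ and variance at most $m^{-1/2}$. Its weight $w$ has mean at most $1$ and variance at most $m^{-1/2}$. The function $\hat Y_v/\max(1,w)$ lies in $\operatorname{ac}(S)$ and differs from $\hat Y_v$ by at most $\max(0,w-1)$. With distances in $L^2(Q)$, we obtain
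$$\mathbb E_S\,\mathbb E_{v\sim\sigma}\operatorname{dist}(Y_v,\operatorname{ac}(S))\le o(1)+2m^{-1/4}=o(1).\tag{5}$$

*Undoing the smoothing.* Fix $i\le s$ and write $R=R_{\delta_i}$. At a fixed transaction, $X$ is a function of $v$ with $L^2(\sigma)$ norm at most $1$. Moreover, $Y=K^JX$ and $p_U=(DX)(U)$. By (1),
$$\|DX-DR(K)Y\|_{L^2(\pi')}=\|K^{1/2}(1-K^JR(K))X\|_{L^2(\sigma)}\le\delta_i/(8s).$$
Square this and average over $Q$. It follows that the $L^2(Q)$ distance between $p_U$ and $(DR(K)Y)(U)$ has $\pi'$-mean at most $\delta_i/(8s)$.

Now replace each $Y_v$ by its nearest point in $\operatorname{ac}(S)$. Each $DK^a$ is an averaging operator, so this moves $(DR(K)Y)(U)$ into $B_i\operatorname{ac}(S)$. By stationarity and (5), the expected movement is $B_i\cdot o(1)$. For $k\ge k_0$, we conclude that
$$\mathbb E_S\,\mathbb E_{U\sim\pi'}\operatorname{dist}(p_U,B_i\operatorname{ac}(S))\le\delta_i/(4s).$$
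By Markov's inequality and a union bound over $i$, condition (b) fails with probability at most $1/4$. Some $S$ therefore serves a family of $\pi'$-mass at least $1/2$, and hence of $\pi$-mass at least $1/(2k^2)$. □

The approximations in a cover are accurate only in mean square, and can be large on rare transactions. Their powers need not approximate the powers of $p_U$. The next lemma avoids this problem by using a more accurate approximation for each successive factor.

**Lemma 4.** *In Algorithm 1, let $x\subseteq V$ have at most $t$ items, let $U_1,\dots,U_t\subseteq V$ be nonempty, and let $a_1,\dots,a_t\in\{0,\dots,r\}$. The expectations of*
$$\prod_{v\in x}X_v\prod_{i=1}^tp_{U_i}^{a_i}$$
*under any two consistent distributions differ by at most $\gamma$.*

*Proof.* Write the second product as $q_1\cdots q_b$, where $b\le s$ and each $q_i$ is one of the functions $p_U$. Let $\tilde q_i\in B_i\operatorname{ac}(S_U)$ be within $\delta_i$ of $q_i$ in $L^2(Q_1)$.

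Let $P'$ be consistent. The singleton and pair frequencies of $P'$ and $Q_1$ differ by at most $2\tau$, and $q_i-\tilde q_i$ has weight at most $1+B_i$. Hence
$$\mathbb E_{P'}(q_i-\tilde q_i)^2\le\delta_i^2+2\tau(1+B_i)^2\le(2\delta_i)^2.$$
We use the identity
$$q_1\cdots q_b-\tilde q_1\cdots\tilde q_b=\sum_{i=1}^b\tilde q_1\cdots\tilde q_{i-1}(q_i-\tilde q_i)q_{i+1}\cdots q_b.$$
Pointwise, $|\tilde q_i|\le B_i$ and $0\le q_i\le1$. The $L^1(P')$ norm of the difference is thus at most $\sum_i2\delta_iB_1\cdots B_{i-1}\le\gamma/4$.

The function $\tilde q_1\cdots\tilde q_b\prod_{v\in x}X_v$ is either the constant $1$ or a combination of indicators of itemsets from Phase 2, of weight at most $B_1\cdots B_s$. Its expectations under two consistent distributions differ by at most $\gamma/2$. The total difference is at most $\gamma/4+\gamma/2+\gamma/4$. □

**Lemma 5.** *The family $\mathcal C$ of Algorithm 1 is sufficient.*

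*Proof.* If $y\not\subseteq V$, then $|V|=k$, and each singleton of $V$ has frequency at least $f_P(y)-2\tau$. So $y$ is dominated. This also settles the case in which Phase 2 is skipped.

Any other admissible $y\notin\mathcal C$ has $f_P(y)<\theta+\alpha/4$. It remains to find $k$ members of $\mathcal C_1$ with frequency at least $\theta-\alpha/4$.

Put $j=j(U^*)$, and let $x$ be the set formed by $j$ independent draws from $\mu_{U^*}$. By Lemma 4,
$$\mathbb E_xf_P(x)=\mathbb E_P\,p_{U^*}^{\,j}\ge\theta-\gamma\ge\theta-\alpha/8.$$
So $f_P(x)\ge\theta-\alpha/4$ with probability at least $\alpha/8$. By (a) and (2), each particular itemset is drawn with probability at most
$$j^j\big(2k^{1/s}/|U^*|\big)^j\le(2r)^rk^{-2}.$$
There are therefore at least $\alpha k^2/(8(2r)^r)\ge k$ suitable itemsets. □

### 4.3 Complexity Analysis

**Lemma 6.** $|\mathcal C_2|\le(r+1)^rk^{3+4\Lambda}$.

*Proof.* Assume $\mathcal C_2$ is nonempty. Write each of its members as a sequence of length $r$, repeating the last item if necessary. These sequences are the leaves of a prefix tree. The children of an internal node form a set $U\subseteq V$. Give the node type $j(U)$ if $U$ is large, and type $\infty$ otherwise.

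Prune the depths $r-1,r-2,\dots,0$ in this order. At each depth, keep only the nodes whose current type carries the most leaves, and delete any ancestors left without leaves. Each step keeps at least a $1/(r+1)$ fraction of the leaves. It does not change the types of surviving nodes at that depth or below.

Afterwards, all nodes at depth $i-1$ have the same type $j_i$. A node of finite type $j$ has at most $k^{4/j}$ children by (2), and a node of type $\infty$ has fewer than $k^{3/r}$. Therefore
$$|\mathcal C_2|\le(r+1)^rk^{3+4\sum_i1/j_i}.$$
Suppose for a contradiction that $\sum_i1/j_i>\Lambda$. Choose a set $G$ of indices of finite type with $\Lambda\le\sum_{i\in G}1/j_i\le\Lambda+1$.

Draw a random leaf $y=(y_1,\dots,y_r)$ by taking $y_i\sim\mu_{U_i}$, where $U_i$ is the set of children of $(y_1,\dots,y_{i-1})$. For $i\in G$, define a function of the transaction by
$$Z_i=(1-X_{y_i})\cdot\frac1{j_i}\sum_{a=0}^{j_i-1}p_{U_i}^{\,a}\in[0,1].$$
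For $i\notin G$ put $Z_i=0$. At every fixed transaction and for $i\in G$,
$$\mathbb E[Z_i\mid y_1,\dots,y_{i-1}]=\frac{1-p_{U_i}^{\,j_i}}{j_i}\le\frac1{j_i}.\tag{6}$$
Let $F_i=\prod_{a\le i}(1-Z_a)$. Since $F_{i-1}\le1$, (6) gives, for $i\in G$,
$$\mathbb E[F_i\mid y_1,\dots,y_{i-1}]\le(1-1/j_i)F_{i-1}+p_{U_i}^{\,j_i}/j_i.$$
Put $m_i=\mathbb E_y\mathbb E_QF_i$. By the definition of $\theta$, we have $m_i-\theta\le(1-1/j_i)(m_{i-1}-\theta)$ for $i\in G$. For other $i$, $m_i=m_{i-1}$. Starting from $m_0=1$, we get
$$m_r\le\theta+e^{-\Lambda}=\theta+\alpha/16.\tag{7}$$

Let $e_a$ be the $a$-th elementary symmetric polynomial in $Z_1,\dots,Z_r$, and put $\Gamma=\sum_{a=0}^t(-1)^ae_a$. Since $t$ is even, the Bonferroni inequalities give $F_r\le\Gamma\le F_r+e_t$. Successive conditioning in (6), together with $t\ge8(\Lambda+1)$, gives at every transaction
$$\mathbb E_y\,e_t\le(\Lambda+1)^t/t!\le e^{-t}\le\alpha/16.\tag{8}$$

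Fix a leaf $y$ and a consistent $P'$ that witnesses $y\in\mathcal C_2$. On transactions containing $y$ we have $F_r=1$, and elsewhere $F_r\ge0$. Each $Z_i$ has weight at most $2$, so $\Gamma$ is a combination of the products in Lemma 4 with weight at most $3^r$. Hence
$$\theta+\alpha/4\le f_{P'}(y)\le\mathbb E_{P'}\Gamma\le\mathbb E_Q\Gamma+3^r\gamma\le\mathbb E_Q(F_r+e_t)+\alpha/16.$$
By (7) and (8), the right side has mean at most $\theta+3\alpha/16$ over $y$. This is a contradiction. □

**Theorem 1.** *There is an absolute constant $c$ with the following property. For every $r\ge1$ and $\alpha\in(0,1)$ there is $C(r,\alpha)$ such that, for all $k,d,\ell$ and $\varepsilon\in(0,1]$, Algorithm 1 is $\varepsilon$-LDP, has at most three phases, and is $\alpha$-accurate with probability at least $0.9$ using*
$$n\le C(r,\alpha)\,\varepsilon^{-2}\big(\ell^4\log(2d)+k^{c\log(2/\alpha)}\big)$$
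*users.*

*Proof.* Apply Lemma 1 with $\beta=1/30$ in each phase. Phase 1 has at most $d^2$ itemsets, and we can take $L=\ell^2$. Phase 2 has at most
$$(k+1)^t\,k^{4t}\,(tk^{1/s}+1)^s=O_{r,\alpha}(k^{5t+1})$$
itemsets. Phase 3 has at most $k+k^4+(r+1)^rk^{3+4\Lambda}$ by (2) and Lemma 6, or at most $\max(k^3,k_0^r)$ if Phase 2 is skipped. In these two phases, take $L$ to be the number of itemsets. Both $t$ and $\Lambda$ are $O(\log(2/\alpha))$, which gives the bound on $n$. Accuracy follows from Lemmas 2 and 5. □

The recursion defining $B_1,\dots,B_s$ makes $C(r,\alpha)$ a tower of height $O(r\log(2/\alpha))$. The squaring protocol avoids this constant at the price of more phases.

**Theorem 2.** *There is an absolute constant $c$ such that, for all $k,r\ge2$, $\alpha\in(0,1)$ and $\varepsilon\in(0,1]$, the squaring protocol is $\varepsilon$-LDP and is $\alpha$-accurate with probability at least $0.9$ using*
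$$n\le c\,(\varepsilon\alpha)^{-2}\big(\ell^2\log(2d)+k^{c\sqrt{\log(2/\alpha)}}\big)$$
*users. It has at most $2+\lceil\log_2\log_2r'\rceil$ phases, where $r'=\min\{r,\lceil\log_2(k+1)\rceil\}$.*

*Proof.* We show by induction that all candidates are estimated to within $\alpha/4$, and that every itemset of length at most $h$ is a candidate or is dominated.

Candidates outside $\mathcal F$ are dominated, and so is every superset of a dominated itemset. Under the induction hypothesis, an undominated $y$ therefore has all its nonempty subsets of length at most $h$ in $\mathcal F$. This justifies Step 1.

Now let $y$ be undominated with $h<|y|\le h'$. Every $z\subseteq y$ with $|z|\le h$ has $g(z)\ge1$. Choose such a $z$ to minimize $g(z)(2k)^{|z|/h}$. The empty set has value at most $k$, so $|z|<h$. Minimality then gives $y\subseteq N(z)$. Since $\sum_{v\in I}g(z\cup\{v\})=h\,g(z)$, every container has at most $h(2k)^{1/h}$ items.

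The AND of $b$ bits can be approximated pointwise to within $\delta\le1/2$ by a polynomial of degree $O(\sqrt{b\log(1/\delta)})$ [20]. Take $\delta=\alpha/8$ and $b\le h'$, and let $D=O(\sqrt{h'\log(2/\alpha)})$ bound the degree. The polynomial is bounded by $2$ on the cube. By Möbius inversion, its multilinear form has weight at most $2\cdot3^{r'}=k^{O(1)}$. So it suffices to estimate all subsets of containers of length at most $D$, to within $\alpha/k^{O(1)}$. The number of these subsets is at most
$$(k+1)\big(2h(2k)^{1/h}\big)^D=k^{O(\sqrt{\log(2/\alpha)})},$$
because $\sqrt{h'}\le h$ and $\sqrt{h'}\log(2h)=O(r')=O(\log k)$. This completes the induction.

An admissible itemset longer than $r'$ has at least $2^{r'}-1\ge k$ nonempty subsets of length at most $r'$. Either all of them are candidates or one of them is dominated. In both cases the itemset is dominated.

The final family is therefore sufficient, and Lemma 2 applies. Lemma 1 gives the bound on $n$, with failure probability $1/20$ in the first phase and $1/20$ in total over the others. □

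## 5 Lower Bound for Two Phases

Call a protocol *$M$-bounded* if every channel $\Psi$ in Definition 2 satisfies $\sum_o\max_T\Psi(o\mid T)\le M$. An $\varepsilon$-LDP protocol is $e^\varepsilon$-bounded. If each user also publishes one of $L$ values without protection, the protocol is $Le^\varepsilon$-bounded. This covers the released lengths of Item-Level LDP [1]. We allow the same user to report in both phases.

Notation in this section is independent of Sections 3 and 4. The integer $t$ is sufficiently large, $u=55t$, and $k$ is sufficiently large in terms of $t$. We write $\mathbb E_p$ for expectation over independent bits with mean $p$.

The hard distribution has three hidden parts: a placement of items, a key and a bit. Without the placement, a phase learns almost nothing about the key or the bit. Without the key, a phase learns almost nothing about the bit. We must also keep the number of frequent itemsets below $k$, so that the bit affects the top $k$.

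### 5.1 Construction

**Lemma 7.** *For every integer $b\ge1$ there is a finitely supported signed measure $\lambda$ on $[1/(4b^2),1]$, of total mass $\|\lambda\|:=\sum_x|\lambda(x)|\le2$, such that $\int g\,d\lambda=g(0)$ for all polynomials $g$ of degree at most $b$.*

*Proof.* Markov's polynomial inequality states that $\max_{[0,1]}|g'|\le2b^2\max_{[0,1]}|g|$. Hence $\max_{[0,1]}|g|\le2\max_{[1/(4b^2),1]}|g|$. By separation, the vector $(1,0,\dots,0)$ lies in the convex hull of the vectors $\pm2(1,x,\dots,x^b)$ with $x\in[1/(4b^2),1]$. □

**Lemma 8.** *Let $N\le t^{44}$ and $\zeta=t^{-3}N^{-1/2}$. There is a finitely supported distribution $\nu$ on $(0,1/2]$, with $\nu(\zeta)=0.95$, that has the following property. For every distribution $\xi$ on $[0,\zeta]$ there are distributions $\Pi_p$ on $\{0,1\}^N$, one for each $p$ in the support of $\nu$, such that:*

(a) *$\Pi_\zeta$ draws $x\sim\xi$ and then $N$ independent bits with mean $x$;*

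(b) *for $p\ne\zeta$, $\Pi_p$ depends on $\xi$ only through its first $u$ moments;*

(c) *$\mathbb E_{p\sim\nu}[p^a\,\mathbb E_{\Pi_p}g]=\mathbb E_{p\sim\nu}[p^a\,\mathbb E_pg]$ for all $a\in\{0,\dots,u\}$ and all $g$ of degree at most $u$.*

*Proof.* We first show that if $p\in[1/(32u^2),1/2]$, $|\Delta|\le\zeta$, and $g\ge0$ on $\{0,1\}^N$ has degree at most $u$, then
$$|\mathbb E_{p+\Delta}g-\mathbb E_pg|\le\mathbb E_pg/40.\tag{9}$$
The orthonormal $p$-biased characters of degree $a$ are bounded by $p^{-a/2}$. Since $g\ge0$, its coefficients of degree $a$ are at most $p^{-a/2}\mathbb E_pg$ in absolute value. Thus
$$\max g\le(1+N/p)^u\,\mathbb E_pg=e^{O(t\log t)}\,\mathbb E_pg.$$
Let $w$ be the number of ones. By Hoeffding's inequality, the event $|w-Np|>t^{3/4}\sqrt N$ has probability at most $2e^{-t^{3/2}}$ under both measures. It contributes $o(1)\mathbb E_pg$ to either expectation as $t\to\infty$. Outside this event, the log-likelihood ratio of the two measures is
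$$\frac{\Delta(w-Np)}{p(1-p)}+O(N\Delta^2/p^2)=O(t^{-1/4}).$$
This proves (9).

Apply Lemma 7 with degree $2u$, followed by the map $x\mapsto\zeta+(1/2-\zeta)x$. We obtain a measure $\lambda$ on $[1/(32u^2),1/2]\setminus\{\zeta\}$ that evaluates every polynomial of degree at most $2u$ at $\zeta$. Let $\nu$ put mass $0.95$ at $\zeta$ and mass $0.05|\lambda(p)|/\|\lambda\|$ at each other point $p$. Define $\Pi_\zeta$ by (a).

For $g$ of degree at most $u$, put
$$L_p(g)=\mathbb E_{x\sim\xi}\mathbb E_{p+x-\zeta}\,g-\mathbb E_pg.$$
This is a polynomial in $p$ of degree at most $u$, and it depends on $\xi$ only through its first $u$ moments. For $p$ in the support of $\lambda$, consider the functional
$$g\mapsto\mathbb E_pg-19\|\lambda\|\operatorname{sign}(\lambda(p))L_p(g).$$
It maps $1$ to $1$. By (9), it is nonnegative on nonnegative $g$. Farkas' lemma therefore represents it as expectation under a distribution $\Pi_p$. We choose $\Pi_p$ as a function of the functional alone, which gives (b). The two sides of (c) differ by
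$$0.95\Big(\zeta^aL_\zeta(g)-\int p^aL_p(g)\,d\lambda(p)\Big)=0.\qquad\square$$

A *layer* is a collection of random bits, $N$ of which are designated. A *null* layer draws $p\sim\nu$ and makes all bits independent with mean $p$. A layer *planted with $\xi$* does the same, except that the designated bits are drawn from $\Pi_p$. By (c), the two layers have equal moments up to degree $u$.

Put $N_1=t^{10}$ and $N_2=t^{44}$. The corresponding values of $\zeta$ are $\zeta_1=t^{-8}$ and $\zeta_2=t^{-25}$.

*Symbols and Core Items.* Fix sets $J_1,\dots,J_{N_2}\subseteq[N_1]$, each of size at most $55$, such that any $t^9$ of them cover more than $t^9$ elements. Such sets exist: if each consists of $55$ independent uniform draws, the failure probability is at most $(N_2N_1t^{-55})^{t^9}<1$.

Let $m=\lfloor k^{1/(2t^8)}\rfloor$. A *symbol* is an element of $[N_1]\times[m]$. A *core item* is a pair $(i,a)$ with $i\in[N_2]$ and $a\in[m]^{J_i}$. It *uses* the symbols $(x,a_x)$ for $x\in J_i$. The set $W$ of core items has size at most $N_2m^{55}\le k^{1/3}$.

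A *key* $z\in[m]^{N_1}$ designates the $N_1$ symbols $(x,z_x)$. It also designates the $N_2$ core items $(i,z|_{J_i})$, which form a set $y_z$.

*The Hidden Bit.* Apply Lemma 7 with degree $t^9$, scale the support by $\zeta_2$, and write the resulting measure as $\lambda^+-\lambda^-$. With $\mathbf 1_0$ the point mass at $0$, put
$$\xi_0=\lambda^+/\|\lambda^+\|,\qquad\xi_1=(\mathbf 1_0+\lambda^-)/\|\lambda^+\|.$$
Since $\|\lambda^+\|=1+\|\lambda^-\|\le3/2$, these are probability distributions with the same first $t^9$ moments. We have $\xi_1(0)\ge2/3$, and $\xi_0$ is supported on $[t^{-43}/4,\zeta_2]$.

*Transactions.* Take $d=2k$. For each core item, reserve its own block of $D=\lfloor2k/|W|\rfloor\ge k^{2/3}$ items of $I$. A *placement* $\phi$ identifies each core item with one item of its block.

For $b\in\{0,1\}$, the distribution $P_{\phi,z,b}$ draws two independent layers. The first has one bit for each symbol, and is planted with $\mathbf 1_0$. The second has one bit for each core item, and is planted with $\xi_b$. The key $z$ gives the designated bits in both layers. A core item is present exactly when its own bit and the bits of all symbols it uses are zero. Every other item of $I$ is present independently with probability $1/2$.

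The distribution $P_\phi$ is defined in the same way from two null layers.

### 5.2 Proof of the Lower Bound

**Lemma 9.** *If $r\ge t^{44}$, then $f_{(k)}=1/2$ under $P_{\phi,z,b}$. The frequency of $\phi(y_z)$ is greater than $0.6$ if $b=1$, and less than $0.4$ if $b=0$.*

*Proof.* At least $k$ singletons have frequency $1/2$. Any itemset containing a non-core item has frequency at most $1/2$. A set of core items that uses at least $t^8$ undesignated symbols has frequency at most
$$0.05+0.95(1-t^{-8})^{t^8}<1/2.$$
For the remaining itemsets, there are at most $(N_1m+1)^{t^8}=O_t(\sqrt k)$ choices of undesignated symbols, and $O_t(1)$ itemsets for each choice. So fewer than $k$ itemsets have frequency above $1/2$.

If $b=1$, the frequency of $\phi(y_z)$ is at least $0.95^2\cdot2/3>0.6$. If $b=0$, it is at most $0.05+(1-t^{-43}/4)^{N_2}\le0.05+e^{-t/4}<0.4$. □

**Lemma 10.** *There is $\eta=O_t(k^{-t/6})$ such that every $g:2^I\to[0,1]$ satisfies*

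(a) *$\mathbb E_\phi\,|\mathbb E_{P_{\phi,z,b}}g-\mathbb E_{P_\phi}g|\le\eta$ for all $z$ and $b$;*

(b) *$\mathbb E_z\,|\mathbb E_{P_{\phi,z,1}}g-\mathbb E_{P_{\phi,z,0}}g|\le\eta$ for all $\phi$.*

*Here the averages over $\phi$ and $z$ are uniform.*

*Proof.* (a) Expand $g$ in the Walsh basis. A character involving a non-core item has mean zero under both distributions. A character of at most $t$ core items has degree at most $u$ in each layer, so its two means agree. The difference is thus at most $2\sum_{A\subseteq W,\,|A|>t}|\hat g(\phi(A))|$.

Let $w_A$ be the sum of the squared coefficients of $g$ over all possible values of $\phi(A)$. Then $\sum_Aw_A\le1$ and $\mathbb E_\phi|\hat g(\phi(A))|\le(D^{-|A|}w_A)^{1/2}$. By the Cauchy–Schwarz inequality, the expected difference is at most
$$2\Big(\sum_{a>t}(|W|/D)^a\Big)^{1/2}\le2k^{-t/6}.$$

(b) After averaging over the non-core items, $g$ is a function of the two layers. We include their parameters $p_1,p_2$ in the sample space, and take inner products under the null law. Let $\Delta_z$ be the difference between the densities of the planted laws for $b=1$ and $b=0$. It is bounded by $O_t(1)$, and it factors as $\rho_z\psi_z$, with one factor for each layer.

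By Lemma 8(b), $\psi_z=0$ unless $p_2=\zeta_2$. Given $p_2=\zeta_2$, it depends only on the bits of $y_z$. It is then orthogonal to every function of at most $t^9$ of these bits, because $\xi_0$ and $\xi_1$ have the same first $t^9$ moments. Consequently, $\langle\Delta_z,\Delta_{z'}\rangle=0$ whenever $|y_z\cap y_{z'}|\le t^9$.

If the intersection is larger, the choice of the sets $J_i$ forces $z$ and $z'$ to agree in more than $t^9$ coordinates. For independent uniform keys, this has probability at most $2^{N_1}m^{-t^9}=O_t(k^{-t/2})$. Let $s_z$ be the sign of $\langle g,\Delta_z\rangle$. Then
$$\mathbb E_z|\langle g,\Delta_z\rangle|\le\|\mathbb E_zs_z\Delta_z\|_2\le\big(\mathbb E_{z,z'}|\langle\Delta_z,\Delta_{z'}\rangle|\big)^{1/2}=O_t(k^{-t/4}).\qquad\square$$

**Theorem 3.** *Let $r$ be sufficiently large, let $k$ be sufficiently large in terms of $r$, and let $d=\ell=2k$. Suppose that an $M$-bounded two-phase protocol with $n$ users satisfies conditions 1 and 2 of Definition 1 for $\alpha=1/10$, with probability at least $2/3$ under every $P$. Then*
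$$nM\ge k^{\lfloor r^{1/44}\rfloor/13}.$$

*Proof.* Take $t=\lfloor r^{1/44}\rfloor$. By Lemma 9, a correct list contains $\phi(y_z)$ exactly when $b=1$. So the total variation distance (TV) between the transcripts for $b=0$ and $b=1$ is at least $1/3$ on average over $\phi$, $z$ and the public coins. We fix the public coins and bound this average from above.

For an $M$-bounded channel $\Psi$, apply Lemma 10 to each function $\Psi(o\mid\cdot)/\max_T\Psi(o\mid T)$ and sum over $o$ with the corresponding weights. This shows that both parts of Lemma 10 hold for the TV between output laws, with bound $M\eta$.

Let $A_b$ and $A_*$ be the laws of the first-phase messages $o=(o_1,\dots,o_n)$ under $P_{\phi,z,b}$ and $P_\phi$. They are product laws, and each first message comes from an $M$-bounded channel. Part (a) gives
$$\mathbb E_{\phi,z}\operatorname{TV}(A_b,A_*)\le nM\eta.\tag{10}$$
Given $o$, the second messages are independent. Write $C_{b,i}^o$ for the law of the $i$-th one. The TV between the full transcripts is at most
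$$\operatorname{TV}(A_0,A_1)+\sum_i\mathbb E_{o\sim A_0}\operatorname{TV}(C_{0,i}^o,C_{1,i}^o).\tag{11}$$

Fix the first messages $o_{-i}$ of the other users, and let $\Psi_i$ be the channel that produces both messages of user $i$. The average TV between two conditional laws is at most twice the TV between the joint laws. The $i$-th summand in (11) is therefore at most
$$2\,\mathbb E_{o_{-i}\sim A_0}\operatorname{TV}(\Psi_iP_{\phi,z,0},\Psi_iP_{\phi,z,1}).$$
By (10), drawing $o_{-i}$ from $A_*$ instead changes its mean over $\phi$ and $z$ by at most $2nM\eta$. After this change, $\Psi_i$ is independent of $z$ given $\phi$, so part (b) bounds the mean by $2M\eta$.

The mean of (11) is thus at most $2nM\eta+n(2nM\eta+2M\eta)\le6n^2M\eta$. Hence $n^2M=\Omega_t(k^{t/6})$. Since $M\ge1$, this gives $nM\ge k^{t/13}$ for large $k$. □

## 6 Conclusions

At accuracy $1/10$ and a fixed privacy budget, three is the least number of phases for which top-$k$ FIM under LDP has a user exponent independent of the itemset length. Two phases cannot achieve this with any randomizer or candidate rule, even when transaction lengths are released. Three phases achieve it at every fixed accuracy, using only a Hadamard frequency oracle under full LDP.

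Two questions remain open. First, the constant in Theorem 1 is tower-type, and we give no efficient way to compute the cover or the family $\mathcal C_2$. Second, when itemsets may have length of order $\log k$, we do not know whether a constant number of phases suffices with polynomially many users. At fixed accuracy, Theorem 2 shows that $\log_2\log_2\log_2k+O(1)$ phases do.
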